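\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{booktabs}
\newtheorem{ass}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}
\begin{frontmatter}

\title{Limits of Exact Variable Elimination in Distributionally Robust Regret-Optimal Control with Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how many decision variables are needed to solve the Wasserstein distributionally robust regret-optimal (DRRO) output feedback problem exactly. Yan and Scherer eliminate the controller from a semidefinite program (SDP) for this problem, which leaves $\Theta(T^2)$ variables on a horizon of length $T$. We show that further elimination can save at most a factor $O(\log T)$. The bound holds for every plant whose noncausal benchmark gain has full row rank, every positive radius, and almost every nominal covariance. It covers all finite procedures built from arithmetic, radicals, eigenvalue computations and SDPs, with any number of steps and of matrix inequalities, provided that each matrix has order polynomial in $T$. Every such procedure that is exact must solve an SDP with $\Omega(T^2/\log T)$ variables. Under the same assumptions on the data, the optimal value has algebraic degree $2^{\Theta(T^2)}$. The proof brings the eliminated SDP into a normal form that does not depend on the plant, and embeds in it the problem of finding linear subspaces on an intersection of four quadrics.
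\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}
Distributionally robust regret-optimal (DRRO) control compares a causal controller with a clairvoyant one, and minimises the expected difference in cost under the least favourable distribution in a Wasserstein ball. On a finite horizon it can be written as a semidefinite program (SDP), both with state feedback \citep{altaha2023} and with output feedback \citep{hajar2023,yan2025}. The number of variables in these SDPs is quadratic in the horizon $T$, which limits their use.

A classical remedy in control is to eliminate variables by the Projection Lemma \citep{gahinet1994} and to recover them afterwards by linear algebra. \citet{yan2025} remove the entire controller in this way, at the price of $T+1$ linear matrix inequalities (LMIs). What remains is a scalar $\gamma$ and a symmetric matrix $X$, so there are still $\Theta(T^2)$ variables. Every sub-problem of their distributed reformulation holds a copy of all of them. It is natural to try to eliminate $X$ as well. Neither the nominal nor the purely adversarial version of the problem needs an SDP at all, and a different DRRO model, with a common stage law, has an exact SDP with $O(T)$ variables \citep{fiechtner2026}.

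The closest negative result for DRRO control that we know of is due to \citet{kargin2024}: the optimal infinite-horizon controller is non-rational. This does not bound the size of finite-horizon formulations. For general SDPs, \citet{nie2010} study the algebraic degree of the solution. \citet{fawzi2018} use this degree to bound the size of semidefinite lifts, and show that it can be exponential in the squared order of the LMI when the LMI is random. Their results do not settle our question. The LMIs here are fixed and highly structured. Moreover, a two-stage design need not be a lift, since it may process the data nonlinearly before and after the SDP, and repeated linear algebra alone produces numbers of arbitrarily high degree. We therefore work with Galois groups. Their use for impossibility results in optimisation goes back at least to \citet{bajaj1988}, and \citet{nister2007} and \citet{bannister2015} use them to bound the degree of the equations that an algorithm must solve.

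\textit{Summary of contributions:} We fix any plant and cost for which the benchmark gain has full row rank, and any positive radius. For almost every nominal covariance, we prove that an exact synthesis procedure, in the sense of Definition~\ref{def:procedure}, must contain a single step of algebraic degree $2^{\Omega(T^2)}$ (Theorem~\ref{thm:main}). If its LMIs and eigenvalue problems have order polynomial in $T$, it must hence solve an SDP with $\Omega(T^2/\log T)$ variables, however many LMIs it uses. If, in addition, the LMIs of each SDP have $O(T^2)$ entries in total, the bound becomes $\Omega(T^2)$ (Corollary~\ref{cor:variables}). Thus, the formulations of \citet{yan2025} are optimal in this class up to a logarithmic factor. The main step is to show that the remaining LMIs have the same normal form for all such plants, and that this normal form contains an enumerative problem whose Galois group is known from \citet{hashimoto2022}. We make no claim about approximate synthesis or about special covariances such as the identity.

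\textit{Notation:} We write $\Sym^n$ for the real symmetric matrices of order $n$, $\langle X,Y\rangle:=\Tr(XY)$, and $\col(\cdot)$ for vertical stacking. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $M^+$ is the pseudoinverse of $M$. The entries of a symmetric matrix are those on or above its diagonal. Given a field $\FF$, we write $\FF(X)$ for the field generated over $\FF$ by the entries of a matrix, or tuple of matrices, $X$. We call $X$ \emph{generic over} $\FF$ if these entries are algebraically independent over $\FF$. If $\FF$ is countable, then almost every real $X$ is generic over $\FF$.

\section{PROBLEM FORMULATION}

\subsection{System Description}
We adopt the setting of \citet{yan2025}. The plant is
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Hx_t+v_t,
\]
for $t=0,\ldots,T-1$, with $n_x$ states, $n_u$ inputs and $n_y$ outputs. Let $N_x:=(T+1)n_x$, $N_u:=Tn_u$ and $N_y:=Tn_y$. With $x_0$ included in $w$, the stacked signals obey $x=Fu+Gw$ and $y=Cx+v$, where $G$ is invertible. The uncertainty $\xi:=\col(w,v)$ has dimension $n:=N_x+N_y$. Controllers are affine in the purified output $M\xi$, i.e.
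\[
u=KM\xi+g,\qquad M:=(CG\ \ I),
\]
where $K$ belongs to the space $\Kcal$ of block lower triangular matrices with $T\times T$ blocks of size $n_u\times n_y$.

The cost is $x^\top J_xx+u^\top J_uu$ with $J_x\succeq0$ and $J_u\succ0$. Let $D:=J_u+F^\top J_xF$. The best noncausal input is $K^\star w$, where $K^\star:=-D^{-1}F^\top J_xG$. We factorise $D=\Delta^\top\Delta$ with $\Delta$ lower triangular and define
\[
Z:=\Delta\,(K^\star\ \ 0),\qquad E(K):=\Delta KM-Z .
\]
The regret of the controller is then $\|E(K)\xi+\Delta g\|^2$.

\begin{ass}\label{ass:rank}
The matrix $K^\star$ has full row rank.
\end{ass}

This holds, for instance, if $J_x\succ0$ and $B$ has full column rank. It implies that $\col(M,Z)$ has full row rank.

\subsection{Control Problem}
The DRRO control problem is to minimise over $(K,g)$ the largest expected regret in a 2-Wasserstein ball of radius $r>0$. The centre of the ball is absolutely continuous, with mean $\mu_0$ and covariance $\Sigma_0\succ0$. On the open convex set $\Dcal:=\{(\gamma,K)\in\RR\times\Kcal\,|\,\gamma>\|E(K)\|^2\}$, let
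\[
\Phi(\gamma,K):=\gamma^2\bigl(\gamma I-E(K)^\top E(K)\bigr)^{-1}-\gamma I\succeq0 .
\]
\citet[Sections 4.1 and 4.2]{yan2025} show that the optimal value is that of an SDP in $(\gamma,X,K)$ with $X\in\Sym^n$. Taking Schur complements and minimising over $X$, it equals
\begin{equation}\label{eq:V}
V(\Sigma_0):=\inf_{(\gamma,K)\in\Dcal}\ \gamma r^2+\langle\Sigma_0,\Phi(\gamma,K)\rangle .
\end{equation}
Their SDP can be written with a single LMI of order $2n+N_u$. Eliminating $K$ from it leaves $1+n(n+1)/2$ variables.

\subsection{Exact Synthesis Procedures}
A lower bound has to restrict the work done outside the SDP, since otherwise the answer could be supplied as a coefficient. We fix a countable field $\Bbbk\subset\RR$ that contains $r$ and the entries of $A$, $B$, $H$, $J_x$, $J_u$ and $\mu_0$. It may also contain any other constants chosen before $\Sigma_0$ is known.

\begin{defn}\label{def:procedure}
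A \emph{procedure} starts from $\Bbbk$ and the entries of $\Sigma_0$, and performs finitely many steps. Each step uses numbers that are already available and returns
\begin{itemize}
\item[(i)] the result of an arithmetic operation, or a radical of any order;
\item[(ii)] a root of a nonzero univariate polynomial; or
\item[(iii)] the optimal value, if it is finite, or the least-norm optimal solution, if it exists, of a real SDP
\end{itemize}
\begin{equation}\label{eq:sdp}
\inf_{x\in\RR^m}\{c^\top x\,|\,\Acal_j(x)\succeq0,\ j=1,\ldots,J\}.
\end{equation}
Here, the $\Acal_j$ are affine. The number and the choice of the steps may depend on $\Sigma_0$ in any way. The \emph{size} of \eqref{eq:sdp} is the pair $(m,q)$, where $q$ is the total number of entries of its $\min\{m,J\}$ largest LMIs.
\end{defn}

Steps (i) and (ii) include matrix inversion, kernel bases, Cholesky factors, Riccati recursions, and eigenvalue and singular value decompositions. They therefore include the operations used to set up the eliminated SDP and to reconstruct the controller. Feasible strict LMIs may be replaced by non-strict ones without changing the optimal value. A selection rule is needed in (iii), because an arbitrary optimal solution could encode any real number. A method that is correct for every choice of optimal solution is in particular correct for the least-norm one.

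\section{ALGEBRAIC COMPLEXITY OF SEMIDEFINITE PROGRAMS}\label{sec:algebra}
This section derives two results that do not involve the control problem. The first limits what an SDP of a given size can compute. The second exhibits a simple SDP whose value is hard to compute.

Let $\delta\ge2$. A subfield of an algebraically closed field of characteristic zero is \emph{$\delta$-closed} if it contains all radicals of its elements and all roots of its nonzero polynomials of degree at most $\delta$. For $\FF\subseteq\CC$, let $\cl_\delta(\FF)$ be the smallest $\delta$-closed field containing $\FF$. This is the notion of solvability by $\delta$-radicals in \citep{khovanskii2014}.

We will twice use the following standard fact. If $f$ is real analytic on a connected open set and its graph is semialgebraic over $\FF\subseteq\RR$, then
\begin{equation}\label{eq:nash}
\pi(x,f(x))\equiv0\ \text{ for some irreducible }\pi\in\FF[x,v].
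\end{equation}
Indeed, some nonzero polynomial over $\FF$ vanishes on the graph, and by analyticity so does one of its irreducible factors. This factor has positive degree in $v$.

\subsection{Upper Bound for a Single SDP}
The next lemma is a variant of the B\'ezout bound of \citet{fawzi2018}. It separates the roles of $m$ and $q$, and needs no constraint qualification.

\begin{lem}\label{lem:sdp}
Let \eqref{eq:sdp} have size $(m,q)$ and coefficients in a countable field $\FF\subset\RR$. Then every number returned in step (iii) has degree at most $\beta:=\binom{m+q}{m}$ over $\FF$.
\end{lem}
\begin{pf}
For $\alpha>0$, let $x(\alpha)$ minimise $g_\alpha(x):=c^\top x+\frac\alpha2\|x\|^2$ over the feasible set. As $\alpha\downarrow0$, $c^\top x(\alpha)$ tends to the optimal value, and $x(\alpha)$ tends to the least-norm optimal solution if there is one. Apply Helly's theorem to the $J$ constraint sets and the set $\{x\,|\,g_\alpha(x)<g_\alpha(x(\alpha))\}$. It shows that $x(\alpha)$ is unchanged if only $\min\{m,J\}$ suitable LMIs are kept. One such choice works along a sequence $\alpha_i\downarrow0$. Let $\Acal$ be the block diagonal map formed from these LMIs, and $\Acal^*$ the adjoint of its linear part.

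For $\alpha,\eps>0$, let $x(\alpha,\eps)$ minimise the strongly convex function $g_\alpha(x)-\eps\ln\det R(x)$ subject to $R(x):=\Acal(x)+\eps I\succ0$. Together with $\Omega:=\eps R(x)^{-1}$, it solves
\begin{equation}\label{eq:path}
c+\alpha x=\Acal^*(\Omega),\qquad \Omega R(x)+R(x)\Omega=2\eps I .
\end{equation}
We regard \eqref{eq:path} as a square system in $x$ and in the at most $q$ entries of a block diagonal symmetric $\Omega$. Our solution is nondegenerate: the map $\Omega\mapsto\Omega R+R\Omega$ is invertible, and eliminating $\Omega$ from the Jacobian leaves the positive definite Hessian. Each equation has degree at most one in $x$ and at most one in $\Omega$. By the two-homogeneous B\'ezout theorem \citep{morgan1987}, there are at most $\beta$ nondegenerate complex solutions. These are algebraic over $\FF(\alpha,\eps)$ and are permuted by conjugation. Hence, if $f(\alpha,\eps)$ is $c^\top x(\alpha,\eps)$ or a coordinate of $x(\alpha,\eps)$, it has degree at most $\beta$ over $\FF(\alpha,\eps)$.

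The function $f$ is analytic and semialgebraic over $\FF$. Let $\pi(\alpha,\eps,v)$ be as in \eqref{eq:nash}. Choosing $(\alpha,\eps)$ generic over $\FF$ shows that $\deg_v\pi\le\beta$. By the first equation in \eqref{eq:path}, $x(\alpha,\eps)$ minimises $g_\alpha(x)-\langle\Omega,R(x)\rangle$ over $\RR^m$. Therefore,
\[
g_\alpha(x(\alpha,\eps))\le g_\alpha(x(\alpha))+\eps\Tr(I).
\]
As $\eps\downarrow0$, the points $x(\alpha_i,\eps)$ thus remain bounded, and every limit point minimises $g_{\alpha_i}$ subject to $\Acal(x)\succeq0$. So $x(\alpha_i,\eps)\to x(\alpha_i)$. The polynomial $\pi(\alpha,0,v)$ is nonzero because $\pi$ is irreducible. Divide it by the largest possible power of $\alpha$ and let $\alpha=\alpha_i\downarrow0$. This gives a nonzero polynomial over $\FF$, of degree at most $\beta$, that vanishes at the returned number.
\end{pf}

The next lemma allows us to pass from a function to its expansion coefficients. Recall that the formal Puiseux series in $\eps$ over $\CC$ form an algebraically closed field.

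\begin{lem}\label{lem:puiseux}
If $\FF\subseteq\CC$ is $\delta$-closed, then so is the field of Puiseux series with coefficients in $\FF$.
\end{lem}
\begin{pf}
Radicals are covered by the binomial series. Let a series be a root of a nonzero polynomial of degree at most $\delta$ over the field in question. The automorphisms of $\CC$ over $\FF$ act on series coefficientwise and fix this polynomial. Hence the series, and so each of its coefficients, has at most $\delta$ images. Each coefficient therefore has degree at most $\delta$ over $\FF$, and lies in $\FF$.
\end{pf}

\subsection{Linear Subspaces on Four Quadrics}
Let $\ell\ge2$ and $d:=3\ell+2$. Given $Q_1,\ldots,Q_4\in\Sym^d$, consider
\begin{equation}\label{eq:fano}
U^\top Q_iU=0,\quad i=1,\ldots,4,\qquad U:=\col(I_\ell,\Xi),
\end{equation}
in the unknown $\Xi\in\CC^{(2\ell+2)\times\ell}$. This is a square system. It asks for the projective $(\ell-1)$-planes on an intersection of four quadrics, and is known as a Fano problem. We use the following published result. Part (a) is from \citep[Theorems 2.1 and 4.3]{debarre1998}, and part (b) is from \citep[Theorem 1.1]{hashimoto2022}.

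\begin{thm}\label{thm:fano}
Let $Q:=(Q_1,\ldots,Q_4)$ be generic over a field $\FF\subset\RR$, and let $\nu_\ell$ be the coefficient of $\prod_{i=1}^\ell z_i^{d-i}$ in
\[
\prod_{1\le i\le j\le\ell}(z_i+z_j)^4\prod_{1\le i<j\le\ell}(z_i-z_j).
\]
(a) System \eqref{eq:fano} has exactly $\nu_\ell$ solutions. (b) The Galois group over $\FF(Q)$ of the field that they generate, viewed as a group of permutations of the solutions, contains the alternating group.
\end{thm}

For example, $\nu_2=512$ and $\nu_3=32768$. We need the rate of growth of this sequence.

\begin{lem}\label{lem:count}
It holds that $\nu_\ell\ge 8^\ell e^{\ell(\ell-1)/4}/\ell!\ge e^{\ell^2/5}$.
\end{lem}
\begin{pf}
On the torus $|z_1|=\cdots=|z_\ell|=1$, we have
\[
\prod_{i\le j}(z_i+z_j)^4=16^\ell\prod_i z_i^{2\ell+2}\prod_{i<j}|z_i+z_j|^4 .
\]
Extract the coefficient by integrating against the uniform probability measure $dz$, and average over permutations of the variables. As $d-i=(2\ell+2)+(\ell-i)$, this yields
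\[
\nu_\ell=\frac{16^\ell}{\ell!}\int\omega(z)\,dz,\quad
\omega(z):=\prod_{i<j}|z_i+z_j|^4|z_i-z_j|^2 .
\]
Now let the $z_i$ be independent with density $1+\operatorname{Re}z_i\le2$. Then $\mathbb{E}[z_i]=1/2$ and $\mathbb{E}[z_i^k]=0$ for $k\ge2$. The Fourier series $\ln|1-z|=-\operatorname{Re}\sum_{k\ge1}z^k/k$ gives $\mathbb{E}[\ln|z_i\pm z_j|]=\pm1/4$ for $i\ne j$. By Jensen's inequality,
\[
\int\omega(z)\,dz\ge2^{-\ell}\,\mathbb{E}[\omega]\ge2^{-\ell}e^{\mathbb{E}[\ln\omega]}=2^{-\ell}e^{\ell(\ell-1)/4}.
\]
This proves the first inequality. The second follows from $\ell!\le((\ell+1)/2)^\ell$ and $\ln(\ell+1)\le\ln20+(\ell-19)/20$.
\end{pf}

\subsection{Minimum-Trace Upper Bounds}
For $Y=(Y_1,\ldots,Y_5)\in(\Sym^d)^5$, set $Y_0:=0$ and define
\begin{equation}\label{eq:tau}
\tau(Y):=\min_{X\in\Sym^d}\{\Tr(X)\,|\,X\succeq Y_i,\ i=0,\ldots,5\}.
\end{equation}
SDPs of this form also arise in quantum hypothesis testing \citep{yuen1975}. Minimal upper bounds of two matrices are parameterised by subspaces \citep{stott2016}. We use this parameterisation for $Y_0$ and $Y_5$, and let the other four constraints impose \eqref{eq:fano} on the subspace.

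\begin{thm}\label{thm:tau}
Let $\ell\ge2$, $d=3\ell+2$ and $\delta=\nu_\ell-1$. For every countable field $\FF\subset\RR$, there exists $Y\in(\Sym^d)^5$ that is generic over $\FF$ and satisfies $\tau(Y)\notin\cl_\delta(\FF(Y))$.
\end{thm}
\begin{pf}
\emph{Step 1: a real solution of \eqref{eq:fano}.} Let $\Pi_1,\ldots,\Pi_4\in\RR^{\ell\times(2\ell+2)}$ select the $\ell$ consecutive rows of $\Xi$ that start at row $1$, $2$, $\ell+2$ and $\ell+3$, respectively. We claim that
\begin{equation}\label{eq:inj}
\Pi_i\Xi+\Xi^\top\Pi_i^\top=0,\ \ i=1,\ldots,4\quad\Longrightarrow\quad\Xi=0 .
\end{equation}
The first two equations state that $\Xi_{jk}=-\Xi_{kj}$ and $\Xi_{j+1,k}=-\Xi_{k+1,j}$ for $j,k\le\ell$. Hence $\Xi_{kk}=\Xi_{k+1,k}=0$, and $\Xi_{jk}=\Xi_{j-1,k+1}$ for $k+2\le j\le\ell+1$. By induction on $j-k$ and skew symmetry, the first $\ell+1$ rows vanish. The same argument applies to the other $\ell+1$ rows.

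Let $\Pi_5:=0$, and consider first the matrices
\begin{equation}\label{eq:base}
P_i=\begin{pmatrix}I_\ell&\Pi_i\\ \Pi_i^\top&-I_{2\ell+2}\end{pmatrix},\qquad i=1,\ldots,5 .
\end{equation}
Each has $\ell$ positive and $2\ell+2$ negative eigenvalues. By \eqref{eq:inj}, $\Xi=0$ is a nondegenerate solution of \eqref{eq:fano} with $Q_i:=P_i-P_5$. Now perturb $P:=(P_1,\ldots,P_5)$ slightly to a real tuple that is generic over $\FF$. The inertias do not change. By the implicit function theorem, \eqref{eq:fano} has a real solution $\Xi$ near zero, so that $U^\top P_1U=\cdots=U^\top P_5U\succ0$.

\emph{Step 2: an optimal upper bound.} Define
\[
X^\circ:=U(U^\top P_5U)^{-1}U^\top\succeq0 .
\]
For $i=1,\ldots,5$, let $U_i:=P_iU$, and let $O_i$ be a basis matrix of $\ker(U_i^\top)$. Congruence by the invertible matrix $(U\ \,O_i)$ makes $P_i$ block diagonal. Hence $O_i^\top P_iO_i\prec0$ and
\[
X^\circ-P_i^{-1}=-O_i(O_i^\top P_iO_i)^{-1}O_i^\top\succeq0 .
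\]
In particular, $(X^\circ-P_i^{-1})U_i=0$. We also have $X^\circ U_0=0$ for $U_0:=\col(-\Xi^\top,I)$. It follows that $X^\circ$ minimises $\langle\Omega,X\rangle$ subject to $X\succeq0$ and $X\succeq P_i^{-1}$, $i=1,\ldots,5$, whenever
\begin{equation}\label{eq:cone}
\Omega=\sum_{i=0}^5U_i\Omega_iU_i^\top\quad\text{with all }\Omega_i\succ0 .
\end{equation}

The linear map $(\Omega_0,\ldots,\Omega_5)\mapsto\Omega$ is onto $\Sym^d$. By continuity, it suffices to show that its adjoint is injective at \eqref{eq:base}. Suppose there that $U_i^\top XU_i=0$ for all $i$. The cases $i=0$ and $i=5$ show that both diagonal blocks of $X$ vanish. The other four cases and \eqref{eq:inj} then give $X=0$. Thus, the matrices \eqref{eq:cone} form a nonempty open set, which consists of positive definite matrices. Those of the form $RR^\top$, with $R$ square and rational, are dense in it and so span $\Sym^d$. For each such $R$, the tuple $Y^R:=(R^\top P_i^{-1}R)_{i=1}^5$ is generic over $\FF$, generates $\FF(P)$, and satisfies
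\[
\tau(Y^R)=\langle RR^\top,X^\circ\rangle .
\]
If the theorem were false, all these numbers would lie in $\cl_\delta(\FF(P))$. So would the entries of $X^\circ$, and hence those of $\Xi=X^\circ_{21}(X^\circ_{11})^{-1}$.

\emph{Step 3: the Galois group.} The entries of $\Xi$ would then lie at the top of a finite tower over $\FF(P)$, in which each field is the splitting field, over the previous one, of a binomial or of a polynomial of degree below $\nu_\ell$. As $Q$ is generic over $\FF(P_5)$, Theorem~\ref{thm:fano} shows that the Galois group of \eqref{eq:fano} over $\FF(P)$ is alternating or symmetric, of degree $\nu_\ell\ge5$. Each step of the tower replaces this group by a normal subgroup, and the quotient is solvable or has order at most $(\nu_\ell-1)!<\nu_\ell!/2$. The subgroup is therefore nontrivial, and so it still contains the alternating group. At the top of the tower the group thus fixes no solution, which is a contradiction.
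\end{pf}

\section{LOWER BOUND FOR DISTRIBUTIONALLY ROBUST REGRET-OPTIMAL CONTROL}
We now connect \eqref{eq:tau} with the control problem. Section~\ref{sec:analytic} shows that $V$ is a single algebraic function on the whole positive definite cone. Sections~\ref{sec:normal} and \ref{sec:embed} recover $\tau$ from its behaviour near the boundary of this cone, and Section~\ref{sec:main} combines these facts. Assumption~\ref{ass:rank} is in force throughout.

\subsection{Analyticity of the Optimal Value}\label{sec:analytic}
\begin{lem}\label{lem:analytic}
For $\Sigma_0\succeq0$, the objective in \eqref{eq:V} is convex on $\Dcal$. For $\Sigma_0\succ0$, it has a unique minimiser. Moreover, $V$ is real analytic on the positive definite cone.
\end{lem}
\begin{pf}
Write $\Sigma_0=\Lambda\Lambda^\top$, $R:=\gamma I-E^\top E$ and $\Upsilon:=\gamma R^{-1}\Lambda$. Along a line with direction $(\dot\gamma,\dot K)$, the second derivative of the objective is
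\[
2\|R^{-1/2}(\dot\gamma\Lambda-\dot R\Upsilon)\|_F^2+2\|\dot E\Upsilon\|_F^2\ge0 .
\]
Suppose that $\Sigma_0\succ0$ and that this expression vanishes. Then $\dot E=\Delta\dot KM=0$, so $\dot K=0$ and $\dot\gamma(I-\gamma R^{-1})=0$. By Assumption~\ref{ass:rank}, the affine space $E(\Kcal)$ does not contain zero. Hence $R\ne\gamma I$ and $\dot\gamma=0$, i.e. the Hessian is positive definite.

The objective is at least $\gamma r^2>r^2\|E\|^2$, so its sublevel sets are bounded. It tends to infinity at the boundary of $\Dcal$, since $\|\Phi\|=\gamma\|E\|^2/(\gamma-\|E\|^2)$ and $\|E\|$ is bounded away from zero. A unique minimiser therefore exists, and it is analytic in $\Sigma_0$ by the implicit function theorem.
\end{pf}

\subsection{Normal Form of the Eliminated SDP}\label{sec:normal}
For $\Sigma\succeq0$, define
\[
\phi(\gamma,\Sigma):=\inf_K\{\langle\Sigma,\Phi(\gamma,K)\rangle\,|\,(\gamma,K)\in\Dcal\}\in[0,\infty].
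\]
This function is convex in $\gamma$, and superadditive and positively homogeneous in $\Sigma$. It is finite, and hence continuous in $\gamma$, for $\gamma>\|Z\|^2$.

Let $N:=N_u+N_y$. We arrange the rows of $M$ and $Z$ in a matrix $W\in\RR^{N\times n}$ with $T$ \emph{stages}. Stage $t$ consists of the $t$th block row of $M$, followed by the $t$th block row of $Z$. For $t=0,\ldots,T$, let $S_t\in\Sym^N$ be the diagonal matrix with entry $-1$ for the rows of $M$ in the first $t$ stages, $+1$ for the rows of $Z$ in these stages, and $0$ elsewhere. Finally, let
\[
I_Z:=\tfrac12(I+S_T),\qquad\Gamma(\gamma):=I_Z-\gamma^{-1}WW^\top .
\]
The next lemma combines the elimination of \citet{yan2025} with an indefinite triangular factorisation, as used in Krein space estimation \citep{hassibi1999}.

\begin{lem}\label{lem:normal}
Let $\gamma>\|Z\|^2$. Then $\Gamma(\gamma)=LS_TL^\top$ with $L$ lower triangular and invertible. The matrix $\Theta:=L^{-1}W$ has full row rank and, for all $\Sigma\succeq0$,
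\begin{equation}\label{eq:normal}
\phi(\gamma,\Sigma)=\inf_{X\in\Sym^n}\{\langle\Sigma,X\rangle\,|\,X\succeq\Theta^\top S_t\Theta,\ 0\le t\le T\}.
\end{equation}
\end{lem}
\begin{pf}
The principal submatrix of $\Gamma$ that belongs to $M$ is negative definite, and the one that belongs to $Z$ is positive definite. Thus, each leading principal submatrix of $\Gamma$ has the same inertia as the corresponding one of $S_T$. Symmetric Gaussian elimination gives $L$, and $\Theta$ has full row rank because $W$ has.

For $(\gamma,K)\in\Dcal$, we have
\[
\xi^\top\Phi(\gamma,K)\xi=\max_{\zeta}\ \|E(K)(\xi+\zeta)\|^2-\gamma\|\zeta\|^2 .
\]
Hence, $(\gamma,K)\in\Dcal$ and $X\succ\Phi(\gamma,K)$ hold if and only if
\[
\xi^\top X\xi+\gamma\|\zeta\|^2+\|a\|^2+2a^\top(\Delta KM-Z)(\xi+\zeta)
\]
is positive definite in $(\xi,\zeta,a)$. Note that $\Delta K$ ranges over $\Kcal$. We apply the triangular Projection Lemma, see \citep[Theorem 2]{scherer1995} and \citep[Lemma 5]{scherer2013}. It states that such a $K$ exists if and only if, for each $t=0,\ldots,T$, the form with $K=0$ is positive definite on the subspace where the first $t$ blocks of $M(\xi+\zeta)$ and the last $T-t$ blocks of $a$ vanish.

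Let a subscript $t$ on $M$, $Z$, $W$ and $\Gamma$ denote restriction to the first $t$ stages. After minimising over $a$, the $t$th condition says that, for all $\xi\ne0$, $\xi^\top X\xi$ exceeds
\[
\max_\zeta\{\|Z_t(\xi+\zeta)\|^2-\gamma\|\zeta\|^2\,|\,M_t(\xi+\zeta)=0\}.
\]
This problem is strictly concave. At its maximiser, $\gamma\zeta=W_t^\top\lambda$, where $\lambda$ collects the Lagrange multipliers and the entries of $Z_t(\xi+\zeta)$. It follows that $W_t\xi=\Gamma_t\lambda$, and the maximum equals
\[
\lambda^\top\Gamma_t\lambda=\xi^\top W_t^\top\Gamma_t^{-1}W_t\xi=\xi^\top\Theta^\top S_t\Theta\xi ,
\]
because $L$ is triangular. This proves \eqref{eq:normal} with strict inequalities, and relaxing them does not change the infimum.
\end{pf}

For fixed $\gamma$, the plant thus enters \eqref{eq:normal} only through the surjective change of coordinates $\Theta$. This is why the lower bound will hold for every plant satisfying Assumption~\ref{ass:rank}.

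\subsection{Embedding of the Minimum-Trace Problem}\label{sec:embed}
Let $p:=\min\{n_u,n_y\}$. We construct a nominal covariance on three scales. The first fixes $\gamma$, the second encodes \eqref{eq:tau}, and the third is arbitrary.

\begin{lem}\label{lem:embed}
Let $5\lceil d/p\rceil\le T-1$, and let $Y\in(\Sym^d)^5$ with $Y_1$ invertible. There exist $v_0\in\RR$ and $\Sigma_1,\Sigma_2\succeq0$ with entries in $\cl_2(\Bbbk(Y))$ such that, for every $\Sigma_3\succ0$,
\begin{equation}\label{eq:expansion}
V(\Sigma_1+\eps\Sigma_2+\eps^2\Sigma_3)=v_0+\eps\,\tau(Y)+o(\eps)
\end{equation}
as $\eps\downarrow0$.
\end{lem}
\begin{pf}
Fix a rational $\gamma_0>\|Z\|^2$, and let $\Theta$ be the matrix of Lemma~\ref{lem:normal} at $\gamma_0$, so that $\Theta\Theta^+=I$.

\emph{Step 1: the matrix $\Sigma_2$.} By completing squares, write each difference $Y_i-Y_{i-1}$, $i=1,\ldots,5$, as a sum of $d$ terms $\pm bb^\top$, where $b=0$ is allowed. List the negative terms first. Adding any initial part of this list to $Y_{i-1}$ gives a matrix that is bounded above by $Y_{i-1}$ or by $Y_i$.

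Let $s:=\lceil d/p\rceil$. Distribute the $i$th list, in order and with at most $p$ terms per stage, over stages $(i-1)s+1,\ldots,is$. Every stage has at least $p$ rows of each sign. We can therefore form $\Psi\in\RR^{N\times d}$ by placing each $b^\top$ in its own row, of the assigned stage and the matching sign, and setting all other rows to zero. Then
\begin{equation}\label{eq:psi}
\begin{aligned}
&\Psi^\top S_{is}\Psi=Y_i\ \text{ for } i=0,\ldots,5,\\
&\text{for each }t,\ \Psi^\top S_t\Psi\preceq Y_i\ \text{ for some }i .
\end{aligned}
\end{equation}
The matrix $\Psi$ has full column rank because $Y_1$ is invertible, and its last row is zero because $5s<T$. Define $\Sigma_2:=(\Theta^+\Psi)(\Theta^+\Psi)^\top$. Congruence by $\Theta^+\Psi$ maps feasible points of \eqref{eq:normal} to feasible points of \eqref{eq:tau}, so
\begin{equation}\label{eq:lower}
\phi(\gamma_0,\Sigma_2)\ge\tau(Y).
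\end{equation}

\emph{Step 2: the matrix $\Sigma_1$.} Let $\bar\xi$ be the last column of $\Theta^+$. For $\gamma>\|Z\|^2$, let $\psi(\gamma):=\bar\xi^\top W^\top\Gamma(\gamma)^{-1}W\bar\xi$. Since the last diagonal entry of $S_T$ is $1$, we have $\psi(\gamma_0)=1$. Choose a congruence that takes $WW^\top$ to $I$ and $I_Z$ to a diagonal matrix with entries $\mu_j\ge0$. Both $I_Z$ and $\Gamma(\gamma)$ have exactly $N_u$ positive eigenvalues, so each $\mu_j$ is zero or exceeds $1/\gamma$. For suitable constants $a_j$,
\[
\psi(\gamma)=\sum_j\frac{a_j^2\,\gamma}{\gamma\mu_j-1}.
\]
As $\psi(\gamma_0)>0$, some $j$ has $a_j\ne0$ and $\mu_j>0$. Hence
\[
\psi'=-\sum_j\frac{a_j^2}{(\gamma\mu_j-1)^2}<0,\quad
\psi''=\sum_j\frac{2a_j^2\mu_j}{(\gamma\mu_j-1)^3}>0 .
\]
Define $\sigma:=-r^2/\psi'(\gamma_0)>0$, $\Sigma_1:=\sigma\bar\xi\bar\xi^\top$ and $v_0:=\gamma_0r^2+\sigma$. Then $\gamma r^2+\sigma\psi(\gamma)$ has the unique minimiser $\gamma_0$, with value $v_0$. The constraint $t=T$ in \eqref{eq:normal} gives
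\begin{equation}\label{eq:h}
h(\gamma):=\gamma r^2+\phi(\gamma,\Sigma_1)\ge\gamma r^2+\sigma\psi(\gamma)
\end{equation}
for $\gamma>\|Z\|^2$. Only arithmetic and square roots are needed to form $\Theta$, $\Psi$ and $\psi'(\gamma_0)$. Thus, $\Sigma_1$ and $\Sigma_2$ have entries in $\cl_2(\Bbbk(Y))$.

\emph{Step 3: the upper estimate.} Denote the left-hand side of \eqref{eq:expansion} by $v(\eps)$. Let $\hat X\succ Y_i$ for $i=0,\ldots,5$. Let $\hat\Psi$ be $\Psi$ without its last row, and $\hat S_t$ be $S_t$ without its last row and column. Set
\[
X_\kappa:=(\hat\Psi^+)^\top\hat X\hat\Psi^++\kappa(I-\hat\Psi\hat\Psi^+).
\]
By \eqref{eq:psi}, each $X_\kappa-\hat S_t$ is positive definite on the range of $\hat\Psi$. For large $\kappa$, it is therefore positive definite. Then $X:=\Theta^\top\operatorname{diag}(X_\kappa,1)\Theta$ is feasible in \eqref{eq:normal} at $\gamma_0$, with $\langle\Sigma_1,X\rangle=\sigma$ and $\langle\Sigma_2,X\rangle=\Tr(\hat X)$. This shows that $h(\gamma_0)=v_0$ and
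\[
v(\eps)\le v_0+\eps\Tr(\hat X)+\eps^2\langle\Sigma_3,X\rangle .
\]
Since $\Tr(\hat X)$ can be arbitrarily close to $\tau(Y)$, we obtain $\limsup_{\eps\downarrow0}(v(\eps)-v_0)/\eps\le\tau(Y)$.

\emph{Step 4: the lower estimate.} Let $\gamma_\eps$ be the optimal value of the variable $\gamma$ for $v(\eps)$. By superadditivity,
\[
v(\eps)\ge h(\gamma_\eps)+\eps\,\phi(\gamma_\eps,\Sigma_2).
\]
By \eqref{eq:h}, the convex function $h$ has a strict local minimum at $\gamma_0$, which is thus its unique global minimum. As $h(\gamma_\eps)\le v(\eps)\le v_0+O(\eps)$, convexity implies $\gamma_\eps\to\gamma_0$. Using $h(\gamma_\eps)\ge v_0$, the continuity of $\phi(\cdot,\Sigma_2)$ at $\gamma_0$, and \eqref{eq:lower}, we conclude that $\liminf_{\eps\downarrow0}(v(\eps)-v_0)/\eps\ge\tau(Y)$.
\end{pf}

\subsection{Number of Decision Variables}\label{sec:main}
The preceding lemmas combine into our main result.

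\begin{thm}\label{thm:main}
Let $r>0$ and Assumption~\ref{ass:rank} hold. Let $\ell\ge2$ be an integer with $5\lceil(3\ell+2)/p\rceil\le T-1$. If $\Sigma_0\succ0$ is generic over $\Bbbk$, as is the case for almost every $\Sigma_0$, then
\begin{equation}\label{eq:main}
V(\Sigma_0)\notin\cl_{\nu_\ell-1}(\Bbbk(\Sigma_0)).
\end{equation}
Consequently, every procedure that returns $V(\Sigma_0)$ contains a step (ii) of degree at least $\nu_\ell$, or an SDP whose size satisfies
\begin{equation}\label{eq:size}
\binom{m+q}{m}\ge\nu_\ell\ge e^{\ell^2/5}.
\end{equation}
If $\nu_\ell>2N_u$, the same holds for every procedure that returns the optimal gain $K$.
\end{thm}
\begin{pf}
Let $\delta:=\nu_\ell-1$ and $\FF_0:=\Bbbk(\Sigma_0)$. The matrix $E^\top E$ depends on $\Delta$ only through $D$. By quantifier elimination, the graph of $V$ is hence semialgebraic over $\Bbbk$. Lemma~\ref{lem:analytic} and \eqref{eq:nash} provide an irreducible polynomial $\pi$ over $\Bbbk$ such that $\pi(\Sigma,V(\Sigma))=0$ for all $\Sigma\succ0$. By Gauss's lemma, $\pi(\Sigma_0,\cdot)$ is irreducible over $\FF_0$.

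Apply Theorem~\ref{thm:tau} to $\FF_0$. It gives a tuple $Y$ that is generic over $\FF_0$, so that $Y_1$ is invertible, and
\[
\tau(Y)\notin\FF:=\cl_\delta(\FF_0(Y)).
\]
Take $\Sigma_1$ and $\Sigma_2$ from Lemma~\ref{lem:embed}, and set
\[
\Sigma(\eps):=\Sigma_1+\eps\Sigma_2+\eps^2\Sigma_0 .
\]
The pair $(\Sigma_0,Y)$ is generic over $\Bbbk$. Hence $\Sigma_0$ is generic over the algebraic closure of $\Bbbk(Y)$, which contains the entries of $\Sigma_1$ and $\Sigma_2$. It follows that $\Sigma(1)$ is generic over $\Bbbk$. So is $\Sigma(\eps)$, with $\eps$ regarded as an indeterminate. The substitution $\Sigma_0\mapsto\Sigma(\eps)$ therefore defines an embedding $\iota$ of $\FF_0$, fixing $\Bbbk$, into the Puiseux series over $\FF$.

For small $\eps>0$, the continuous algebraic function $V(\Sigma(\eps))$ is given by a convergent Puiseux series $v$, which is a root of $\pi(\Sigma(\eps),\cdot)$. This polynomial is the image under $\iota$ of the irreducible polynomial $\pi(\Sigma_0,\cdot)$. Thus, $\iota$ extends to an embedding of the algebraic closure of $\FF_0$ into the Puiseux series over $\CC$ such that $\iota(V(\Sigma_0))=v$. By Lemma~\ref{lem:puiseux}, the elements that $\iota$ maps to series over $\FF$ form a $\delta$-closed field, and this field contains $\FF_0$. If \eqref{eq:main} failed, all coefficients of $v$ would hence lie in $\FF$. By \eqref{eq:expansion}, however, the coefficient of $\eps$ is $\tau(Y)$. This proves \eqref{eq:main}.

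Suppose that a procedure contains neither of the two kinds of step in the statement. By Lemma~\ref{lem:sdp} and induction, all numbers that it produces lie in $\cl_\delta(\FF_0)$. So it does not return $V(\Sigma_0)$. The last inequality in \eqref{eq:size} is Lemma~\ref{lem:count}.

Finally, given the optimal $K$, the optimal $\gamma$ solves the stationarity condition
\[
r^2=\Tr\bigl(E\Sigma_0E^\top EE^\top(\gamma I-EE^\top)^{-2}\bigr).
\]
Multiplying by $\det(\gamma I-EE^\top)^2$ gives a polynomial equation of degree $2N_u$. If $2N_u\le\delta$ and the entries of $K$ were in $\cl_\delta(\FF_0)$, then $\gamma$ and $V(\Sigma_0)$ would lie in this field as well, contradicting \eqref{eq:main}.
\end{pf}

\begin{cor}\label{cor:variables}
Fix $n_x$, $n_u$, $n_y$ and $a\ge1$, and let $T\to\infty$. For each $T$, let $r>0$, let Assumption~\ref{ass:rank} hold, and let $\Sigma_0\succ0$ be generic over $\Bbbk$. Then $V(\Sigma_0)$ has degree $2^{\Theta(T^2)}$ over $\Bbbk(\Sigma_0)$. Moreover, consider procedures that return the optimal value or the optimal gain, and in which the degrees in step (ii) and the orders of all LMIs are at most $T^a$. One of their SDPs satisfies $m+q=\Omega(T^2)$ and
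\[
m\ge(1-o(1))\,\frac{p^2T^2}{2250\,(a+1)\ln T}.
\]
If $q=O(T^2)$ for all their SDPs, this SDP has $m=\Omega(T^2)$.
\end{cor}
\begin{pf}
Take $\ell:=\lfloor(p\lfloor(T-1)/5\rfloor-2)/3\rfloor$, so that $\ell^2/5=(1-o(1))p^2T^2/1125$. By \eqref{eq:main}, the degree of $V(\Sigma_0)$ is at least $\nu_\ell$. For the upper bound, apply Lemma~\ref{lem:sdp} to the single-LMI formulation of \citet{yan2025}. It has $m+q=O(T^2)$, and its coefficients require only the $n$ square roots in a Cholesky factor of $\Sigma_0$.

For large $T$, we have $\nu_\ell>\max\{T^a,2N_u\}$, so some SDP satisfies \eqref{eq:size}. The three remaining claims follow, in turn, from the three terms in
\[
\binom{m+q}{m}\le\min\bigl\{2^{m+q},\ (q+1)^m,\ e^m(1+q/m)^m\bigr\}.
\]
For the second claim, we may assume that $m\le p^2T^2$, and then $q\le mT^{2a}\le p^2T^{2a+2}$. For the third, $q=O(T^2)$ and $m=o(T^2)$ along a subsequence would imply $m+m\ln(1+q/m)=o(T^2)$ along it.
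\end{pf}

In particular, under these assumptions the problem has no exact solution by a chain of $O(T)$ LMIs of bounded order in $O(T)$ variables. Nor can it be split into finitely many such SDPs. The obstruction is not caused by the use of transcendental data, as we show next.

\begin{cor}\label{cor:rational}
If $\Bbbk=\QQ$, then the conclusions of Theorem~\ref{thm:main} also hold for a set of rational matrices $\Sigma_0$ that is dense in the positive definite cone.
\end{cor}
\begin{pf}
A root of an irreducible polynomial over $\FF$ lies in $\cl_\delta(\FF)$ if and only if the Galois group has a subnormal series whose factors are abelian or embed in the symmetric group of degree $\delta$ \citep[Chapter 2]{khovanskii2014}. By \eqref{eq:main}, the group of $\pi(\Sigma,\cdot)$ over $\QQ(\Sigma)$ fails this test for $\delta=\nu_\ell-1$. By Hilbert's irreducibility theorem, $\pi(\Sigma_0,\cdot)$ is irreducible and has the same group for a dense set of rational $\Sigma_0$ \citep[Chapter 3]{serre1992}. For these $\Sigma_0\succ0$, \eqref{eq:main} holds. The other conclusions were derived from \eqref{eq:main} alone.
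\end{pf}

\begin{rem}
Both limiting cases of \eqref{eq:V} are easy. For $r=0$, it is a least-squares problem. For $\Sigma_0=0$, the triangular Projection Lemma gives its value as $r^2\max_t\|Z_t|_{\ker(M_t)}\|^2$, which needs only eigenvalue problems of order at most $N_u$. The difficulty comes from the interaction of the nominal distribution with the adversary.
\end{rem}

\section{EXAMPLE}
Consider the mass spring system of \citet{yan2025}. It has $n_x=n_y=2$, $n_u=1$, $B=\col(0,0.5)$ and identity cost weights, so Assumption~\ref{ass:rank} holds and $p=1$. Theorem~\ref{thm:main} applies for $T\ge15\ell+11$. If $\Sigma_0$ is the empirical covariance of more than $n$ independent samples from a nondegenerate normal distribution, it is generic with probability one. Table~\ref{tab:1} compares the order $9T+4$ of the LMI before elimination with $\nu_\ell$. In each row, no finite sequence of arithmetic operations, radicals and eigenvalue problems of order below $\nu_\ell$ yields the optimal value or the optimal gain.

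\begin{table}[h]
\centering
\caption{Bounds for the Mass Spring System}
\label{tab:1}
\begin{tabular}{cccc}
\toprule
$T$ & $\ell$ & Order of the LMI & $\nu_\ell$\\
\midrule
41 & 2 & 373 & 512\\
56 & 3 & 508 & 32768\\
161 & 10 & 1453 & $>10^{12}$\\
\bottomrule
\end{tabular}
\end{table}

The constant in Corollary~\ref{cor:variables} is small and has not been optimised, so the bound on the number of variables describes a rate of growth. The theorem does not cover the horizon $T=5$ used by \citet{yan2025}.

\section{CONCLUSION}
We have bounded how far exact variable elimination can go in output feedback DRRO control. If the benchmark gain has full row rank and the nominal covariance is generic, then linear algebra and SDPs with matrices of polynomial order cannot solve the problem unless one SDP has $\Omega(T^2/\log T)$ variables. Once the controller has been eliminated, at most a logarithmic factor therefore remains to be gained. Larger savings require a structured covariance or an approximate solution, such as that of an iterative distributed algorithm. It remains open whether the logarithm can be removed, and whether a similar bound holds for $\Sigma_0=I$.

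\end{document}
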